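\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Survival Threshold\\ in Random Graphs with Sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population that grows and diffuses on a graph, and is killed on a set of
sinks, survives when the Dirichlet eigenvalue of this habitat is below the
ratio of growth to diffusion. Apollonio, Tora and Vergni proved a positivity
threshold and a law of large numbers for this eigenvalue in the binomial
random graph $\G(n,p_n)$ with $s_n$ sinks, $1\le s_n<n$.

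We give a short, self-contained proof of their theorem. A deterministic
inequality removes the sinks from the problem, and one counting estimate
then shows that the eigenvalue divided by $s_np_n$ tends to $1$ almost surely
whenever $np_n/\log n\to\infty$. This single hypothesis is weaker than both of
theirs, and the convergence is uniform over all nonempty proper sets of sinks.
For $s_n=o(n)$, the positivity threshold $\log n/n$ follows from a sum over
cuts and a greedy search. We use no Chernoff bound, no matrix concentration
inequality and no theorem on random graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A population living in a region with a lethal boundary persists only if
reproduction makes up for the individuals lost by dispersal. In the model of
Skellam~\cite{Sk} and of Kierstead and Slobodkin~\cite{KS}, the rate of loss
is governed by the first Dirichlet eigenvalue of the region, and comparing it
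with the rate of growth gives the critical patch size. On a network, the
boundary is a set $S$ of sink vertices. The relevant number is then the least
eigenvalue $\xi$ of the graph Laplacian with the rows and columns of $S$
deleted.

For a binomial random graph with $n$ vertices, edge probability $p$ and $s$
sinks, Pirani and Sundaram~\cite[Theorem~3]{PS} showed that $\xi/(sp)\to1$ in
probability if $1\le s\ll\sqrt{np}$ and $\liminf np/\log n>1$. Apollonio, Tora
and Vergni~\cite[Theorem~1]{ATV} proved almost sure convergence when
$sp\gg\log n$ and $\lim s/n<1$, and the upper bound alone when
$(n-s)p\gg\log n$. Their theorem also states that, for $1\le s\ll n$, the
eigenvalue becomes positive at $p=\log n/n$. The only proof of that theorem
known to us is theirs. It traps $\xi$ between the minimum and the average
number of sinks adjacent to a non-sink vertex, and derives a separate limit
law for each of the two from the Chernoff bounds. For positivity it quotes the
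thresholds for connectivity and for isolated vertices.

In this note we start instead from the inequality
\begin{equation}\label{eq:key}
\lambda_2\le\frac ns\,\xi\le\lambda_n ,
\end{equation}
where $\lambda_2$ and $\lambda_n$ are the second smallest and the largest
eigenvalue of the full Laplacian. Neither of them depends on the sinks, so
there are no regimes of $s$ to distinguish. For $np\gg\log n$, a single moment
estimate shows that both are close to $np$, and this is the whole proof of the
law of large numbers. A route through the expected Laplacian is mentioned
in~\cite{ATV}, where it is set aside because it would rest on Oliveira's
matrix concentration inequality~\cite{Ol}. Our point is that a count of a few
lines can take the place of that inequality. We also prove the positivity
threshold directly.

\section{Habitats and their Dirichlet eigenvalue}\label{sec:prelim}

Let $G$ be a simple graph on $[n]=\{1,\dots,n\}$ with edge set $E$. For each
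pair $e=\{i,j\}$ with $i<j$, let $b_e\in\mathbb R^n$ have entry $1$ at $i$,
entry $-1$ at $j$, and zeros elsewhere. The Laplacian of $G$ is
\[
L=\sum_{e\in E}b_eb_e^\top,\qquad\text{so that}\qquad
x^\top Lx=\sum_{\{i,j\}\in E}(x_i-x_j)^2 .
\]
It annihilates the all-ones vector $\one$. We write
$0\le\lambda_2\le\dots\le\lambda_n$ for its eigenvalues on $\one^\perp$.

We use the vocabulary of~\cite{ATV}. A \emph{habitat} $H=(G,S)$ consists of
$G$ and a set $S\subset[n]$ of $s$ \emph{sinks}. Throughout,
$1\le s\le n-1$, as is implicit in~\cite{ATV}. The \emph{Dirichlet eigenvalue}
$\xi=\xi^{(S)}(G)$ is the least eigenvalue of the principal submatrix of $L$
indexed by $[n]\setminus S$. By Rayleigh's principle,
\begin{equation}\label{eq:ray}
\xi=\min\bigl\{x^\top Lx:\ \|x\|=1,\ x_i=0\text{ for all }i\in S\bigr\}.
\end{equation}
Given a ratio $\rho(H)$ of growth to diffusion, $H$ is \emph{healthy} if
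$\xi\le\rho(H)$ and \emph{deadly} otherwise.

\subsection{Recall on random habitats}

In $\G(n,p)$ the pairs of $[n]$ are edges independently, each with
probability $p$. A sequence of \emph{random habitats} is a sequence
$H_n=(G_n,S_n)$, $n\ge2$, where $G_n$ has law $\G(n,p_n)$ and $S_n$ is a given
set of $s_n$ sinks. The graphs are defined on one probability space, with any
joint law. We put $\xi_n=\xi^{(S_n)}(G_n)$, and $f\ll g$ stands for $f/g\to0$.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $\{H_n\}$ be a sequence of random habitats with $1\le s_n\le n-1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{i} If $s_n\ll n$, then for every $\epsilon>0$
\[
\lim_{n\to\infty}\Pm(\xi_n>0)=
\begin{cases}
0&\text{if $np_n\le(1-\epsilon)\log n$ for all large $n$,}\\
1&\text{if $np_n\ge(1+\epsilon)\log n$ for all large $n$.}
\end{cases}
\]
\item\label{ii} If $\log n\ll np_n$, then $\xi_n/(s_np_n)\to1$ almost surely.
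In fact, almost surely, for all large $n$ and every nonempty proper subset $S$
of $[n]$,
\begin{equation}\label{eq:unif}
\left|\frac{\xi^{(S)}(G_n)}{|S|\,p_n}-1\right|
\le\eta_n:=26\sqrt{\frac{\lceil\log n\rceil}{np_n}} .
\end{equation}
\end{enumerate}
Hence, if $\log n\ll np_n$ and $\epsilon>0$, then almost surely, for all large
$n$, the habitat $H_n$ is healthy if $\rho(H_n)\ge(1+\epsilon)s_np_n$ and
deadly if $\rho(H_n)\le(1-\epsilon)s_np_n$. The first case applies eventually
when $s_np_n\to0$ and $\inf_n\rho(H_n)>0$.
\end{theorem}

This contains all of~\cite[Theorem~1]{ATV}. Part~\ref{i} is the same. In place
of~\ref{ii}, that theorem considers two hypotheses,
\[
\text{(a)}\ \ \log n\ll(n-s_n)p_n,\qquad\qquad
\text{(b)}\ \ \lim s_n/n<1\ \text{ and }\ \log n\ll s_np_n .
\]
Under~(b) it gives the almost sure limit and the sharp threshold for survival.
Under~(a) it gives $\limsup\xi_n/(s_np_n)\le1$ almost surely, and the healthy
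side of the threshold. Each of (a) and~(b) implies $\log n\ll np_n$, so we
obtain the full conclusion under either. The assumption made in~\cite{ATV}
that $s_n$ is non-decreasing is not needed.

The argument of~\cite{ATV} is itself brief once the results it quotes are
granted, so we say exactly what is saved. Two limit laws, under two different
hypotheses, are replaced by the one estimate of Lemma~\ref{lem:count}. Four
quoted results are no longer used: the Chernoff bounds, the connectivity
threshold, the threshold for isolated vertices, and the nonsingularity of
irreducibly diagonally dominant matrices. Beyond elementary linear algebra,
we need only Markov's inequality and the first Borel--Cantelli lemma.

The ingredients have precedents. The lower bound in~\eqref{eq:key} is standard
for reversible Markov chains; see~\cite[(1.4)]{GMT}. The upper bound uses the
test vector of~\cite{PS,ATV} and amounts to the eigenvalue bound on cuts of
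Mohar and Poljak~\cite{MP}. Lemma~\ref{lem:count} is a crude form of Wigner's
trace method, with new and repeated steps separated as by F\"uredi and
Koml\'os~\cite{FK}. Its consequence, that $\lambda_2$ and $\lambda_n$ are
$(1+o(1))np$ when $np\gg\log n$, is known; see~\cite{KOB} for $\lambda_2$,
while both estimates follow from~\cite{Ol}. The sum over cuts in part~\ref{i}
is the textbook approach to the connectivity theorem of Erd\H os and
R\'enyi~\cite{ER}. The greedy search replaces the usual second moment
computation for isolated vertices. We know no reference for it, but it may
well be folklore.

\section{Proofs}\label{sec:proofs}

We begin with two lemmas. The first involves no probability and the second
involves no sinks.

\begin{lemma}\label{lem:det}
Every habitat with $n$ vertices and $s$ sinks satisfies
$\lambda_2\le n\xi/s\le\lambda_n$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector vanishing on $S$, and let $x'$ be its orthogonal
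projection on $\one^\perp$. Then $x^\top Lx=(x')^\top Lx'$ lies between
$\lambda_2\|x'\|^2$ and $\lambda_n\|x'\|^2$. By Cauchy--Schwarz,
\[
\|x'\|^2=1-\frac1n\Bigl(\sum_{i\notin S}x_i\Bigr)^2\ge1-\frac{n-s}n=\frac sn,
\]
with equality when $x$ is constant outside $S$. Both bounds now follow
from~\eqref{eq:ray}.
\end{proof}

\begin{lemma}\label{lem:count}
In $\G(n,p)$, for every integer $k$ with $1\le k\le np$,
\[
\E\sum_{i=2}^n(\lambda_i-np)^{2k}\le n\,(32\,k\,np)^k .
\]
\end{lemma}

\begin{proof}
For each pair $e$, let $y_e=1-p$ if $e$ is an edge and $y_e=-p$ otherwise.
Summing over all pairs, put
\[
M=\sum_e y_e\,b_eb_e^\top=L-p\,(nI-\one\one^\top).
\]
This matrix annihilates $\one$ and equals $L-npI$ on $\one^\perp$. The
quantity to be bounded is therefore
\[
\E\tr M^{2k}=\sum_{e_1,\dots,e_{2k}}\E\bigl(y_{e_1}\cdots y_{e_{2k}}\bigr)\,
(b_{e_1}^\top b_{e_2})(b_{e_2}^\top b_{e_3})\cdots(b_{e_{2k}}^\top b_{e_1}).
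\]
The $y_e$ are independent with mean zero, and $b_e^\top b_f=0$ for disjoint
$e,f$. So in a nonzero term each pair meets the preceding one, and no pair
occurs exactly once. In particular, the number $j$ of distinct pairs is at
most $k$. Since $|b_e^\top b_f|\le2$ and $|\E y_e^a|\le\E y_e^2\le p$ for
$a\ge2$, the term is at most $4^kp^j$ in absolute value.

To count these terms, choose the $j$ positions at which a pair occurs for the
first time, and fill in the sequence from left to right. There are at most
$n\cdot2n$ choices for $e_1$. There are at most $2n$ for each later new pair,
because it meets its predecessor, and at most $k$ for each repeated pair.
Hence
\[
\E\tr M^{2k}\le4^kn\sum_{j=1}^k\binom{2k}{j}(2np)^jk^{2k-j}
\le4^kn\cdot4^k(2np)^kk^k=n\,(32\,k\,np)^k,
\]
where the second inequality uses $j\le k\le 2np$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=p_n$ and $s=s_n$, and let $n$ be large.

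\smallskip
\emph{Part~\ref{i}, above the threshold.} If $\xi_n=0$, a minimizer
in~\eqref{eq:ray} takes equal values at the two ends of every edge. It is not
constant, since it is nonzero and vanishes on $S_n$. The vertices where it
takes its least frequent value thus form a set of some size $a\in[1,n/2]$ that
no edge leaves. A given set of size $a$ has this property with probability at
most $e^{-pa(n-a)}$. Fix $\delta>0$ with $(1-\delta)(1+\epsilon)>1$. Summing
separately over $a\le\delta n$ and $a>\delta n$ gives
\[
\Pm(\xi_n=0)\le\sum_{a\ge1}\bigl(ne^{-(1-\delta)np}\bigr)^a
+2^ne^{-\delta n^2p/2}.
\]
Both terms tend to $0$ when $np\ge(1+\epsilon)\log n$.

\smallskip
\emph{Part~\ref{i}, below the threshold.} If a non-sink is isolated in $G_n$,
its indicator vector in~\eqref{eq:ray} gives $\xi_n=0$. We search for such a
vertex, starting with all non-sinks as candidates. In each round, take the
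smallest candidate $v$ and examine the unexamined pairs containing $v$, one at
a time. At the first edge found, remove its ends from the list of candidates
and declare the round failed.

No edge found in earlier rounds touches a candidate. So if a round does not
fail, its vertex $v$ is isolated. Given the past, this happens with
probability at least $(1-p)^n$. A failed round removes at most two candidates,
so $\xi_n>0$ forces the first $\lceil(n-s)/2\rceil$ rounds to take place and
fail. Therefore
\[
\Pm(\xi_n>0)\le\bigl(1-(1-p)^n\bigr)^{(n-s)/2}
\le\exp\bigl(-\tfrac12(n-s)(1-p)^n\bigr).
\]
If $np\le(1-\epsilon)\log n$, then
$(1-p)^n\ge e^{-np/(1-p)}\ge n^{-1+\epsilon/2}$. As $s\ll n$, the bound tends
to $0$.

\smallskip
\emph{Part~\ref{ii}.} Take $k=\lceil\log n\rceil\le np$. By Markov's
inequality and Lemma~\ref{lem:count},
\[
\Pm\Bigl(\max_{2\le i\le n}|\lambda_i-np|>\eta_n\,np\Bigr)
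\le n\Bigl(\frac{32k}{\eta_n^2\,np}\Bigr)^k
=n\Bigl(\frac{32}{676}\Bigr)^k\le ne^{-3k}\le n^{-2}.
\]
By the Borel--Cantelli lemma, almost surely $\lambda_2$ and $\lambda_n$ are
eventually within $\eta_n\,np$ of $np$. By Lemma~\ref{lem:det}, so is
$n\,\xi^{(S)}(G_n)/|S|$ for every nonempty proper $S$. This
is~\eqref{eq:unif}. Since $\eta_n\to0$, the limit and the statements on
survival follow.
\end{proof}

\begin{remark}
Below the threshold, the proof in~\cite{ATV} takes a vertex that is isolated
in the subgraph induced by the non-sinks. Such a vertex may still be adjacent
to a sink, in which case its row in the submatrix is not zero. The vertex has
to be isolated in the whole graph, as it is in the search above.
\end{remark}

\begin{remark}
The lower bound of~\cite{ATV}, namely the least number of sinks adjacent to a
non-sink, cannot give part~\ref{ii} in general. If $s_np_n\to0$, a given
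non-sink has no neighbour in $S_n$ with probability at least $1-s_np_n$, so
that bound equals $0$ with probability tending to $1$. Lemma~\ref{lem:det}
avoids this loss because $\lambda_2$ also takes account of the edges between
non-sinks.
\end{remark}

\section{Conclusion}

After multiplication by $n/s$, the Dirichlet eigenvalue of any habitat lies
between two Laplacian eigenvalues that do not depend on the sinks. For
binomial random graphs with $np\gg\log n$, one moment estimate locates both
and yields the survival threshold $sp$. In that regime the threshold depends,
to first order, only on the number of sinks, even if they are placed after the
graph has been seen. Together with the two direct arguments at $p=\log n/n$,
this proves the main theorem of~\cite{ATV} from first principles.

\end{document}
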